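\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\uend}{u_{\mathrm{end}}}
\newcommand{\Step}[1]{\par\smallskip\noindent\texttt{#1}\ }
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[The final model of SGD]{A short proof that the final model of
Stochastic Gradient Descent is nearly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schioppa showed that a smoothed and penalized form of Stochastic Gradient
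Descent (SGD), run on a convex objective with bounded subgradients, ends with
high probability at a nearly optimal point. We prove this theorem by iterating
one elementary inequality. It bounds an exponential moment of the Moreau
envelope after a gradient step by the envelope before the step, taken at a
shifted parameter. The probabilistic tools are Hoeffding's lemma and Markov's
inequality. Both assertions of the theorem follow at once, and the number of
steps originally allowed for smooth objectives suffices without smoothness.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A model trained with Stochastic Gradient Descent (SGD) usually keeps the
parameters reached at the last step. The classical guarantees for nonsmooth
convex objectives concern instead an average of all the parameters visited.
Schioppa \cite{Sch18} proved that the last parameters are also nearly optimal
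with high probability, for a variant of SGD recalled in
Subsection~\ref{ss:setting}. That proof uses a descent lemma for a mollified
objective, a maximal inequality for martingales, a bound on the trajectory and
a division into three cases. This note is about the following question:
\begin{itemize}
\item[\textbf{Q1:}] How little is needed to prove that the final parameters are
nearly optimal with high probability?
\end{itemize}

The rate of convergence is by now well understood. After $T$ steps the expected
error is $O(\log T/\sqrt T)$ \cite{SZ13,Ora20}. With probability $1-\delta$ the
error is $O(\log T\log(1/\delta)/\sqrt T)$; this was proved for bounded domains
in \cite{HLPR19}, and for general domains by Liu and Zhou \cite{LZ24} (see also
\cite{EP24}). The proof in \cite{LZ24}, which covers many other settings too,
is the simplest proof of such a tail bound that we know. These arguments spend
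their effort on two issues:
\begin{itemize}
\item[\textbf{I1:}] The objective does not decrease along the iterates, so the
last iterate is reached through the earlier ones. One either compares suffix
averages \cite{SZ13,HLPR19,Ora20}, or builds an auxiliary sequence of convex
combinations of past iterates and rearranges a weighted sum \cite{ZG25,LZ24}.
\item[\textbf{I2:}] The noise then forms a martingale whose increments have a
size depending on the trajectory. It is controlled by a generalized Freedman
inequality in \cite{HLPR19}, and by a second sequence of weights in
\cite{LZ24}.
\end{itemize}

Our potential will be the Moreau envelope, which was used to analyze stochastic
subgradient methods in \cite{DD19}. The closest earlier work is that of Condat
and Richt\'arik \cite{CR26}. Following an observation of Grimmer and Shen
\cite{GS26}, they remove \textbf{I1} by using an envelope whose parameter is
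twice the sum of the remaining learning rates. Their bounds are exact. They
hold in expectation, for a smooth objective plus a proximal term, and rest on
interpolation inequalities and sum-of-squares identities. Ou, Paudice and Wang
\cite{OPW26} use a time-varying envelope to get almost sure rates for nonsmooth
objectives under a second moment assumption.

Thus neither the rate nor the potential in this note is new. What is new, to
our knowledge, is Lemma~\ref{lem:exp}: without any smoothness, the envelope
satisfies a closed recursion for \emph{exponential} moments. This removes
\textbf{I1} and \textbf{I2} together, and its proof takes a few lines.

\subsection{Warm-up: the deterministic case}
Let $g$ be convex and $K$-Lipschitz, and let $M_\lambda$ be its Moreau envelope
with parameter $\lambda$ (Definition~\ref{defn:env}). A step along a
subgradient $\partial g(x)$ may increase $g$. However, by Remark~\ref{rem:det},
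\begin{equation}\label{eq:warm}
M_\lambda\bigl(x-\gamma\,\partial g(x)\bigr)\le
M_{\lambda+2\gamma}(x)+\frac{K^2\gamma^2}{2\lambda}.
\end{equation}
We apply this backwards from the last step. At the end of the run $\lambda$ is
small, so $M_\lambda$ is close to $g$. By the time we reach the initial point
$\lambda$ is large, so $M_\lambda$ is close to the minimum of $g$.

\subsection{The stochastic setting}\label{ss:setting}
Let $\C\subset\R^N$ be compact and convex, with diameter $D$ and projection
$\pi_\C$. Let $\mathcal D$ be a distribution of convex functions
$\hat f:\R^N\to\R$ with mean $f$, and with jointly measurable subgradients
satisfying $\|\partial\hat f\|\le G$.\footnote{The algorithm evaluates the
samples outside $\C$. A convex $G$-Lipschitz sample given only on $\C$ is first
extended, for instance by $x\mapsto\inf_{y\in\C}(\hat f(y)+G\|x-y\|)$, and $f$
is then the mean of the extensions.} Let $\uopt$ minimize $f$ on $\C$. We
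assume $G,D>0$, since otherwise every point of $\C$ is optimal.

The penalization function is $\psi_\C=\dist(\cdot,\C)$, with a measurable
choice of subgradient $\partial\psi_\C$. It is convex and
$1$-Lipschitz.\footnote{In \cite{Sch18}, $\psi_\C(y)$ is the supremum of
$\langle n,y-x\rangle$ over $x\in\partial\C$ and over $n$ equal to $0$ or to an
outer unit normal at $x$. This is the same function: one has
$\langle n,y-x\rangle\le\langle n,y-\pi_\C(y)\rangle\le\dist(y,\C)$, with
equality for $n=0$ if $y\in\C$, and for $x=\pi_\C(y)$ and $n=(y-x)/\|y-x\|$
otherwise.} \emph{Smoothed Stochastic Gradient Descent} (SSGD) is
Algorithm~\ref{al:ssgd}, where all the draws are independent.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a point $u_1\in\C$, a number of steps $T$, a scale $c>0$ for the
learning rates, a smoothing radius $r\ge0$.}
\Output{a point $\uend\in\C$.}
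\For{$t\gets1$ \KwTo $T$}{
draw $f_t$ from $\mathcal D$, and $v_t$ uniformly from $\{v:\|v\|\le r\}$\;
$\xi_t\gets\partial f_t(u_t-v_t)+2G\,\partial\psi_\C(u_t-v_t)$\;
$u_{t+1}\gets u_t-(c/\sqrt t)\,\xi_t$\;
}
$\uend\gets\pi_\C(u_{T+1})$\;
\caption{SSGD}\label{al:ssgd}
\end{algorithm}

Put $T_k=\lceil 3GD/(2\varepsilon^k)+1\rceil^2-1$. The main theorem of
\cite{Sch18}, titled there ``Analysis of SSGD'', says that with probability at
least $1-2\varepsilon$ the error $f(\uend)-f(\uopt)$ is at most
$(1+o(1))\,128G^2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\searrow0$, in
each of two cases. We list them with the parameters chosen in its proof:
\begin{itemize}
\item[(a)] $T\ge T_3$, of order $\varepsilon^{-6}$, with $r=c=\varepsilon$;
\item[(b)] $T\ge T_2$, of order $\varepsilon^{-4}$, with $r=0$ and $c=1$,
provided $\partial f$ is Lipschitz.
\end{itemize}

Our proof is the warm-up argument with one change. For a random step we replace
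the left side of \eqref{eq:warm} by $\theta^{-1}\log E\exp(\theta M_\lambda)$,
and the parameter on the right by $\lambda+2\gamma-\theta K^2\gamma^2$. The two
issues then disappear:
\begin{itemize}
\item[\textbf{I1:}] The infimum defining the envelope keeps track of the past,
so only one step is ever examined. Within that step we test the infimum at a
convex combination, an idea due to Zamani and Glineur \cite{ZG25}.
\item[\textbf{I2:}] Hoeffding's lemma turns the noise into a quadratic term,
which only shifts the parameter of the envelope. Absorbing the noise into a
squared distance is an idea of \cite{LNNEN23,LZ24}; here it needs no weights.
\end{itemize}

One could also start from a bound in expectation and apply Markov's inequality.
This is enough for (a), once the minimizer of the smoothed objective has been
located. In (b) the loss of a factor $1/\varepsilon$ leaves a constant of order
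$G/D$ in place of $128G^2$. Working with exponential moments costs one use of
Hoeffding's lemma and avoids both drawbacks.

\subsection{Summary}
\begin{itemize}
\item Theorem~\ref{thm:sgd} is a tail bound with explicit constants for the
last iterate of SGD on a convex Lipschitz function.
\item Theorem~\ref{thm:ssgd} deduces (a) and (b). In fact $T\ge T_2$ steps give
an error $O(\varepsilon)$ with probability $1-\varepsilon$, with no smoothness
assumption and no dependence on $N$.
\end{itemize}
Section~\ref{sec:det} contains the one deterministic inequality that we need,
and Section~\ref{sec:sto} adds the noise. No result of \cite{Sch18} is used.

\section{The deterministic case}\label{sec:det}
In this section and in the first two subsections of the next one,
$g:\R^N\to\R$ is convex and $K$-Lipschitz, with $K>0$.

\subsection{The envelope}
\begin{defn}[Moreau envelope]\label{defn:env}
For $\lambda>0$ let
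\begin{equation}\label{eq:env}
M_\lambda(x)=\inf_{z\in\R^N}\Bigl(g(z)+\frac{\|x-z\|^2}{2\lambda}\Bigr).
\end{equation}
\end{defn}
As an infimum of continuous functions, $M_\lambda$ is Borel. Since
$g(x)-g(z)\le K\|x-z\|\le K^2\lambda/2+\|x-z\|^2/(2\lambda)$, we have
\begin{equation}\label{eq:close}
g(x)-\frac{K^2\lambda}{2}\le M_\lambda(x)\le g(x).
\end{equation}

\subsection{Analysis of one step}
We let the direction of the step differ from the subgradient, to leave room for
the noise.

\begin{lem}[One step]\label{lem:step}
Let $\bar\xi$ be a subgradient of $g$ at $x$, let $\|\xi\|\le K$, and let
$\gamma,\lambda>0$. For $z\in\R^N$ put $p=(x-z)/(\lambda+\gamma)$. Then
\begin{equation}\label{eq:step}
M_\lambda(x-\gamma\xi)\le g(z)+\frac\lambda2\|p\|^2
+\gamma\langle\bar\xi-\xi,p\rangle+\frac{K^2\gamma^2}{2\lambda}.
\end{equation}
\end{lem}
\begin{proof}
The point $w=z+\gamma p=x-\lambda p$ lies on the segment from $z$ to $x$. By
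convexity and the subgradient inequality,
\[
g(w)-g(z)\le\frac{\gamma}{\lambda+\gamma}\bigl(g(x)-g(z)\bigr)
\le\gamma\langle\bar\xi,p\rangle.
\]
Testing the infimum \eqref{eq:env} at $w$ gives
$M_\lambda(x-\gamma\xi)\le g(w)+\|\lambda p-\gamma\xi\|^2/(2\lambda)$.
Expanding the square gives \eqref{eq:step}.
\end{proof}

\begin{rem}\label{rem:det}
To get \eqref{eq:warm}, take $\xi=\bar\xi$, note that
$\lambda\|p\|^2\le\|x-z\|^2/(\lambda+2\gamma)$, and minimize over $z$.
\end{rem}

\section{The stochastic case}\label{sec:sto}

\subsection{An exponential bound}
We use Hoeffding's lemma \cite{Hoe63}: if $Y$ is a real random variable and $a$
is a constant with $|Y|\le a$, then $E\,e^{Y-EY}\le e^{a^2/2}$.

\begin{lem}[One random step]\label{lem:exp}
Let $\xi$ be a random vector with $\|\xi\|\le K$ whose mean $\bar\xi$ is a
subgradient of $g$ at $x$. If $\theta,\gamma,\lambda>0$ and
$0<\mu\le\lambda+2\gamma-\theta K^2\gamma^2$, then
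\begin{equation}\label{eq:exp}
\frac1\theta\log E\,e^{\theta M_\lambda(x-\gamma\xi)}
\le M_\mu(x)+\frac{K^2\gamma^2}{2\lambda}.
\end{equation}
\end{lem}
\begin{proof}
Fix $z$ and let $p$ be as in Lemma~\ref{lem:step}; this vector is not random.
Apply Hoeffding's lemma to $Y=-\theta\gamma\langle\xi,p\rangle$, for which
$|Y|\le\theta\gamma K\|p\|$. By \eqref{eq:step}, the left side of
\eqref{eq:exp} is at most
\[
g(z)+\frac b2\|p\|^2+\frac{K^2\gamma^2}{2\lambda},
\qquad\text{where } b=\lambda+\theta K^2\gamma^2.
\]
Now $\mu\le2(\lambda+\gamma)-b\le(\lambda+\gamma)^2/b$, so
$b\|p\|^2\le\|x-z\|^2/\mu$. Take the infimum over $z$.
\end{proof}

\subsection{Analysis of SGD}
It remains to iterate Lemma~\ref{lem:exp}.

\begin{thm}[Analysis of SGD]\label{thm:sgd}
Fix $u_1\in\R^N$ and $c>0$, and let $u_{t+1}=u_t-\gamma_t\xi_t$ with
$\gamma_t=c/\sqrt t$. Let $\F_t$ be the $\sigma$-algebra generated by
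$\xi_1,\dots,\xi_{t-1}$. Assume that, almost surely, $\|\xi_t\|\le K$ and
$E[\xi_t\mid\F_t]$ is a subgradient of $g$ at $u_t$. Then for each $z\in\R^N$,
$T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sgd}
g(u_{T+1})-g(z)\le\frac{\|u_1-z\|^2}{2c\sqrt T}
+\frac{cK^2(1+\log T)}{\sqrt T}\Bigl(2+\log\frac1\delta\Bigr).
\end{equation}
\end{thm}
\begin{proof}
\Step{Step 1: Choosing the parameters.}
Let $H=\sum_{t=1}^T1/t$ and
\[
\theta=\frac1{K^2\gamma_TH},\qquad
\lambda_t=\gamma_T+\gamma_T\sum_{s=t}^T\Bigl(2-\frac T{sH}\Bigr)
\quad(1\le t\le T+1).
\]
Since $\gamma_t^2=\gamma_T^2T/t$, for $t\le T$ we have
\[
\lambda_t-\lambda_{t+1}=2\gamma_T-\theta K^2\gamma_t^2
\le2\gamma_t-\theta K^2\gamma_t^2.
\]
The numbers $T/(sH)$, $1\le s\le T$, are decreasing and have mean $1$, so each
of their tails has mean at most $1$. Hence $\lambda_t\ge(T+2-t)\gamma_T>0$, and
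\begin{equation}\label{eq:sum}
\sum_{t=1}^T\frac{\gamma_t^2}{\lambda_{t+1}}
\le\gamma_T\sum_{t=1}^T\frac{T}{t(T+1-t)}
\le\gamma_T\sum_{t=1}^T\Bigl(\frac1t+\frac1{T+1-t}\Bigr)=2\gamma_TH.
\end{equation}

\Step{Step 2: Iterating.}
For $t=T,\dots,1$ apply Lemma~\ref{lem:exp} conditionally on $\F_t$, with
$x=u_t$, $\gamma=\gamma_t$, $\lambda=\lambda_{t+1}$ and $\mu=\lambda_t$.
Together with \eqref{eq:sum} this gives
\[
E\exp\bigl(\theta M_{\lambda_{T+1}}(u_{T+1})\bigr)
\le\exp\bigl(\theta M_{\lambda_1}(u_1)+\theta K^2\gamma_TH\bigr).
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
M_{\lambda_{T+1}}(u_{T+1})\le
M_{\lambda_1}(u_1)+K^2\gamma_TH\Bigl(1+\log\frac1\delta\Bigr).
\]
By \eqref{eq:close}, the left side is at least $g(u_{T+1})-K^2\gamma_T/2$.
Since $\lambda_1\ge T\gamma_T=c\sqrt T$, we have
$M_{\lambda_1}(u_1)\le g(z)+\|u_1-z\|^2/(2c\sqrt T)$. As $1\le H\le1+\log T$,
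\eqref{eq:sgd} follows.
\end{proof}

\subsection{Analysis of SSGD}
We return to the setting of Subsection~\ref{ss:setting}. SSGD is plain SGD on a
penalized and averaged objective, so Theorem~\ref{thm:sgd} applies to it.

\begin{thm}[Analysis of SSGD]\label{thm:ssgd}
For all $c>0$, $r\ge0$, $T\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:ssgd}
f(\uend)-f(\uopt)\le3Gr+\frac{D^2}{2c\sqrt T}
+\frac{9cG^2(1+\log T)}{\sqrt T}\Bigl(2+\log\frac1\delta\Bigr).
\end{equation}
In particular, let $\varepsilon>0$ be small enough in terms of $G$ and $D$
only. If $r\le\varepsilon\le c\le1$ and $T\ge T_2$, then with probability at
least $1-\varepsilon$,
\begin{equation}\label{eq:final}
f(\uend)-f(\uopt)\le\Bigl(4G+\frac D{3G}\Bigr)\varepsilon
\le128G^2\varepsilon\log\frac1\varepsilon.
\end{equation}
As $T_3\ge T_2$, this contains both \textup{(a)} and \textup{(b)}.
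\end{thm}
\begin{proof}
\Step{Step 1: Penalization and smoothing.}
Each sample is $G$-Lipschitz, and hence so is $f$. Let $F=f+2G\psi_\C$ and
$g(x)=E\,F(x-v)$, where $v$ is uniform on $\{\|v\|\le r\}$. Both functions are
convex and $3G$-Lipschitz. Moreover $F\le g\le F+3Gr$, the first inequality
being Jensen's. Since $f(\pi_\C(y))\le f(y)+G\psi_\C(y)\le F(y)$ for every $y$,
and $F=f$ on $\C$,
\begin{equation}\label{eq:transfer}
f(\uend)-f(\uopt)\le F(u_{T+1})-F(\uopt)\le g(u_{T+1})-g(\uopt)+3Gr.
\end{equation}
The vector $\xi_t$ has norm at most $3G$, and for every $y$ it satisfies
\[
(f_t+2G\psi_\C)(y-v_t)\ge(f_t+2G\psi_\C)(u_t-v_t)+\langle\xi_t,y-u_t\rangle.
\]
Averaging over $f_t$ and $v_t$, which are independent of each other and of the
past, shows that $E[\xi_t\mid\F_t]$ is a subgradient of $g$ at $u_t$. Now
\eqref{eq:ssgd} follows from \eqref{eq:transfer} and Theorem~\ref{thm:sgd} with
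$K=3G$ and $z=\uopt$.

\Step{Step 2: Substituting the parameters.}
Take $\delta=\varepsilon$, and note that $T\ge T_2$ implies
$\sqrt T\ge3GD/(2\varepsilon^2)$. The first two terms on the right of
\eqref{eq:ssgd} are at most $3G\varepsilon$ and $D\varepsilon/(3G)$. The
function $(1+\log T)/\sqrt T$ decreases for $T\ge e$, so the third term is
$O(\varepsilon^2\log^2(1/\varepsilon))$, uniformly in $c\le1$ and $T\ge T_2$.
For small $\varepsilon$ it is at most $G\varepsilon$, and \eqref{eq:final}
follows.
\end{proof}

\begin{rem}
The first inequality in \eqref{eq:transfer} remains true when
$G\dist(u_{T+1},\C)$ is added to its left side. So on the event that gives
\eqref{eq:final} we also have $\|u_{T+1}-\uend\|=O(\varepsilon)$, and the
unprojected parameters $u_{T+1}$ have error $O(\varepsilon)$ as well.
\end{rem}

\begin{rem}
It is conjectured in \cite{Sch18} that adaptive learning rates could bring the
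number of steps down to $O(\varepsilon^{-2}\log(1/\varepsilon))$. Adaptivity is
not needed, as can also be deduced from \cite{LZ24}. With
$r=\delta=\varepsilon$, $c=1/\log(1/\varepsilon)$ and
$T\ge\varepsilon^{-2}\log(1/\varepsilon)$, the right side of \eqref{eq:ssgd} is
$O\bigl(\varepsilon\sqrt{\log(1/\varepsilon)}\bigr)$.
\end{rem}

\end{document}
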